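# Gaps and Residuals in Algorithmic Markets: A Short Proof of the Local Stability Threshold

Claude

*Autonomous unpublished manuscript*

Sellers who delegate pricing to learning algorithms may settle at a collusive outcome or oscillate around it. Xie, Caldentey, and Haugh (2026) find the local stability threshold for the fluid dynamics of two identical Q-value Reinforcers in a Prisoner's Dilemma. They assume that the policy is unsaturated at the fixed point and that the static response to the rival has slope below one in absolute value. We give a simpler proof of their theorem under the same assumptions. The idea is to describe each algorithm by its Q-value gap and one Bellman residual. The stability question then reduces to a quadratic made of terms with known signs, and the threshold can be read from its middle coefficient. Under these assumptions, the argument also shows that platform intervention crosses the threshold at most once for every positive learning-rate sensitivity, and it extends to identical sellers on a symmetric matching network.

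## 1. Introduction

Pricing algorithms can learn to keep prices high without communicating (Calvano et al. 2020). A platform can respond by directing demand to the more competitive seller. In doing so, it changes the feedback from which the algorithms learn, so it needs to know whether they will still converge.

Xie et al. (2026) study this question for two memoryless learners. Their main theorem (Theorem 1 in their paper and in ours) shows that, under Assumption 1 below, the sign of an explicit margin determines the local stability of the collusive fixed point whenever that margin is nonzero. Their proof obtains the fixed point from a classification of interior, boundary, and asymmetric cases. It then writes out the $4\times4$ Jacobian in the Q-values and splits it into two blocks. Finally, it computes two determinants and two traces, and bounds one of the traces by a separate estimate.

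We replace these calculations with one observation. A firm's two Q-value updates share their continuation term, so their residuals differ by an affine function of the Q-value gaps. Taking the gap and one residual as coordinates gives two exact equations per firm. In these equations, linearizing means freezing the learning rates, and every sign needed for the theorem is visible. A contraction argument replaces the classification of fixed points. Beyond the contraction principle, the only external result we use is the textbook linearization test.

Section 2 discusses earlier work, and Section 3 describes the model. Section 4 presents the new coordinates and the theorem. Section 5 draws two consequences, and Section 6 concludes. Appendix A contains all proofs.

## 2. Related Literature

The model, the stability margin, and Theorem 1 are due to Xie et al. (2026), whose proof is the only one we know. We keep two standard steps from it: linearizing, and separating symmetric from antisymmetric perturbations. Our contribution is the change of variables that removes the matrix calculations around those steps.

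The closest related work concerns learners that update different actions at different rates. Banchio and Mantegazza (2022) introduce reinforcers and analyze their fluid limits. Goll et al. (2025) find oscillations in a discrete-time model of Boltzmann Q-learning with frequency-weighted updates. They point out that the gap dynamics do not close under such updates. Lemma 1 closes them, in the present model, with one residual per firm. Geng et al. (2026) prove stability of strict greedy profiles by an M-matrix argument. In their setting the policies are locally constant, so the feedback between firms studied here is absent.

Methodologically, our coordinates combine two familiar ideas. Separating action differences from value levels goes back to advantage updating (Baird 1993). Changing variables from Q-values to Bellman errors is used in the ODE analysis of Zap Q-learning (Devraj and Meyn 2017, Chen et al. 2019). Section 5.2 also uses the standard reduction of a network to the eigenvalues of its coupling matrix (Pecora and Carroll 1998).

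## 3. Model Setup

Two firms choose between cooperation $C$ and defection $D$. The payoffs satisfy $T>R>P>S>0$, and the platform holds its intervention at a level $\delta\in[0,S]$. Against a rival who cooperates with probability $x$, the two actions earn

$$
u_C(x)=Rx+(S-\delta)(1-x),\qquad u_D(x)=(T+\delta)x+P(1-x).
$$

Put $A:=(R-T)-(S-P)$ and $B:=S-P$. Since defection is dominant,

$$
u_C(x)-u_D(x)=Ax+B-\delta<0\qquad\text{for all }x\in[0,1]. \tag{1}
$$

Firm $i\in\{1,2\}$, whose rival is denoted by $j$, holds values $Q^i_C,Q^i_D$ and cooperates with probability

$$
x_i=\min\Big\{1-\epsilon,\ \max\big\{\epsilon,\ \tfrac12+\tau(Q^i_C-Q^i_D)\big\}\Big\}.
$$

Here $\epsilon\in(0,1/2)$ is the exploration floor and $\tau>0$ is the responsiveness. The values follow the fluid dynamics

$$
\begin{aligned}
\dot Q^i_C&=p_i\big[u_C(x_j)+\gamma\max\{Q^i_C,Q^i_D\}-Q^i_C\big], & p_i&:=\alpha x_i^\theta,\\
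\dot Q^i_D&=q_i\big[u_D(x_j)+\gamma\max\{Q^i_C,Q^i_D\}-Q^i_D\big], & q_i&:=\alpha(1-x_i)^\theta,
\end{aligned}\tag{2}
$$

with learning rate $\alpha\in(0,1]$, discount factor $\gamma\in[0,1)$, and learning-rate sensitivity $\theta\ge0$. We call the four bracketed terms the *Bellman residuals*. The standing assumption is that of Xie et al. (2026).

**Assumption 1** *For all $\delta$ in a nonempty interval $I\subseteq[0,S]$,*

$$
0<\tau<\tau_\epsilon(\delta):=\frac{1/2-\epsilon}{\delta-A\epsilon-B}\qquad\text{and}\qquad|A\tau|<1.
$$

## 4. Equilibrium and Stability with a Constant Intervention Level

### 4.1. Equilibria

We begin by locating the fixed point. The statement is from Xie et al. (2026), and we reprove it to keep the argument self-contained.

**Proposition 1 (Fixed point)** *Under Assumption 1, for each $\delta\in I$, system (2) has exactly one fixed point $\mathbf Q^*(\delta)$. There, both firms cooperate with probability*

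$$
a^*=a^*(\delta)=\frac{1+2\tau(B-\delta)}{2(1-A\tau)}\in\big(\epsilon,\tfrac12\big),
$$

*and both have Q-value gap $Q^i_C-Q^i_D=\Delta^*:=Aa^*+B-\delta<0$.*

### 4.2. Gaps and Residuals

Define the centered gap, the defection residual, and a positive constant by

$$
z_i:=Q^i_C-Q^i_D-\Delta^*,\qquad e_i:=u_D(x_j)-(1-\gamma)Q^i_D,\qquad \kappa:=\tau(T-P+\delta).
$$

**Lemma 1 (Gap–residual form)** *Let Assumption 1 hold and let $\delta\in I$. Near $\mathbf Q^*(\delta)$, the variables $(z_1,z_2,e_1,e_2)$ are affine coordinates centered at $\mathbf Q^*(\delta)$, and (2) is equivalent to*

$$
\dot z_i=-p_i\,(z_i-A\tau z_j)-(q_i-p_i)\,e_i,\qquad
\dot e_i=\kappa\,\dot z_j-(1-\gamma)\,q_i\,e_i. \tag{3}
$$

These equations are exact, and they display the feedback loop. A movement in the rival's gap creates a residual, with gain $\kappa$. The residual then moves the firm's own gap, with gain $-(q_i-p_i)$. When the two learning rates agree, the loop is broken.

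### 4.3. Stability

Following Xie et al. (2026), let

$$
C_1(\delta):=1+\tau(R-S+\delta),\qquad C_2(\delta):=\tau(T-P+\delta)-(1-\gamma),
$$

and define the stability margin

$$
\Psi^*_\theta(\delta):=C_2(\delta)\,(1-a^*)^\theta-C_1(\delta)\,(a^*)^\theta .
$$

**Theorem 1 (Stability threshold; Xie et al. 2026)** *Let Assumption 1 hold and let $\delta\in I$. The fixed point $\mathbf Q^*(\delta)$ is locally asymptotically stable when $\Psi^*_\theta(\delta)<0$ and unstable when $\Psi^*_\theta(\delta)>0$.*

*In terms of $\theta$, it is locally asymptotically stable for every $\theta\ge0$ when $C_2(\delta)\le0$. When $C_2(\delta)>0$, it is locally asymptotically stable for $\theta<\theta_c(\delta)$ and unstable for $\theta>\theta_c(\delta)$, where*

$$
\theta_c(\delta):=\frac{\log C_1(\delta)-\log C_2(\delta)}{\log(1-a^*)-\log a^*}.
$$

The reason is as follows. Let $p\le q$ be the learning rates at the fixed point. To first order, the sum ($w=1$) and the difference ($w=-1$) of the two gaps each behave as an oscillator with a positive restoring force and with damping

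$$
b_w:=\underbrace{p\,(1-wA\tau)}_{>0}+\underbrace{(1-\gamma)\,q}_{>0}+w\,\underbrace{\kappa\,(q-p)}_{\ge0}. \tag{4}
$$

The feedback loop adds damping when the firms move together and removes damping when they move apart. Only $b_{-1}$ can therefore be negative, and it equals $-\alpha\Psi^*_\theta(\delta)$.

**Example 1** *The baseline of Xie et al. (2026) has $(T,R,P,S)=(3.1,2.1,2,1.8)$, $\gamma=0.6$, $\tau=0.5$, and $\epsilon=0.01$. At $\delta=0$ we have $a^*=2/7$, so $q/p=(5/2)^\theta$. Formula (4) gives $b_{-1}=1.15p-0.15q$, which vanishes at their threshold $\theta_c=\log(23/3)/\log(5/2)\approx2.223$.*

## 5. Bifurcation Analysis and Larger Markets

### 5.1. Intervention Intensity

Xie et al. (2026, Proposition 4) show that stability changes at most once along $I$ when $0<\theta\le1$. They do so by proving that the margin is increasing in $\delta$. A single crossing does not require this monotonicity, and it holds without the upper bound on $\theta$.

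**Corollary 1 (Single crossing)** *Let Assumption 1 hold and let $\theta>0$. Then $\Psi^*_\theta$ has at most one zero in $I$. If $\delta_c$ is such a zero, then $(\Psi^*_\theta)'(\delta_c)>0$, and for $\delta\in I$ the fixed point is locally asymptotically stable below $\delta_c$ and unstable above it. At $\delta_c$, two eigenvalues of the linearization have negative real part, and the other two are $\pm\mathrm i\sqrt{(1-\gamma)(1+A\tau)pq}$.*

### 5.2. More Than Two Sellers

Suppose that $n\ge2$ identical firms are matched according to a symmetric nonnegative matrix $W$ with zero diagonal and unit row sums. In (2), the rival's probability $x_j$ is replaced by $(Wx)_i$. Let $w_0$ be the smallest eigenvalue of $W$. It is negative because $W$ has trace zero and has $1$ as an eigenvalue.

**Corollary 2 (Matching networks)** *Let Assumption 1 hold and let $\delta\in I$. The $n$-firm system has a unique fixed point, at which every firm cooperates with probability $a^*(\delta)$. With $b_w$ as in (4), this point is locally asymptotically stable if $b_{w_0}>0$ and unstable if $b_{w_0}<0$. If $|w_0|\kappa\le1-\gamma$, it is locally asymptotically stable for every $\theta\ge0$.*

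Uniform matching has $w_0=-1/(n-1)$. In that case the instability cannot occur once $n-1\ge\kappa/(1-\gamma)$.

## 6. Conclusion

In gap–residual coordinates, the stability theorem of Xie et al. (2026) comes down to the sign of the three-term sum (4). Like the original theorem, our result is local and does not decide stability at zero margin. We have not addressed the criticality of the Hopf bifurcation or the bounds on implementation speed. The exact equations (3) may be useful for those questions, since all of their nonlinearity lies in the learning rates.

## Appendix A: Proofs

We use the linearization test (Khalil 2002, Theorem 4.7). Suppose a vector field is continuously differentiable near a fixed point. The point is locally asymptotically stable if all eigenvalues of the linearization have negative real part, and unstable if some eigenvalue has positive real part.

PROOF OF PROPOSITION 1. The learning rates are positive, so a state is fixed exactly when all residuals vanish. By (1), this is equivalent to

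$$
Q^i_C-Q^i_D=Ax_j+B-\delta<0,\qquad(1-\gamma)Q^i_D=u_D(x_j),\qquad i=1,2.
$$

Fixed points therefore correspond one-to-one with fixed points of the map $(x_1,x_2)\mapsto(f(x_2),f(x_1))$ on $[0,1]^2$, where

$$
f(x):=\max\{\epsilon,\ \tfrac12+\tau(Ax+B-\delta)\}<\tfrac12 .
$$

Since $|A\tau|<1$, this map is a contraction. Its unique fixed point has the form $(a^*,a^*)$, because swapping the coordinates also gives a fixed point. The condition $\tau<\tau_\epsilon(\delta)$ says that $f(\epsilon)>\epsilon$. Hence $\epsilon<a^*<1/2$ and $a^*=\tfrac12+\tau(Aa^*+B-\delta)$, which is the stated formula. ■

PROOF OF LEMMA 1. By Proposition 1, near $\mathbf Q^*(\delta)$ the maximum in (2) is $Q^i_D$, and $x_i=a^*+\tau z_i$. Thus $(z,e)$ is an affine function of $\mathbf Q$ that vanishes at $\mathbf Q^*(\delta)$. It is invertible: $z$ determines the gaps and $x$, and then $e$ determines each $Q^i_D$.

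The defection residual is $e_i$. By (1), the cooperation residual exceeds it by

$$
(Ax_j+B-\delta)-(Q^i_C-Q^i_D)=A\tau z_j-z_i .
$$

Hence $\dot Q^i_C=p_i(e_i+A\tau z_j-z_i)$ and $\dot Q^i_D=q_ie_i$. Subtracting gives the first equation in (3). Differentiating the definition of $e_i$ gives the second, because $u_D$ has slope $T-P+\delta$. ■

PROOF OF THEOREM 1. The rates $p_i,q_i$ are smooth near the fixed point, and in (3) they multiply terms that vanish there. Linearizing therefore replaces them by

$$
p=\alpha(a^*)^\theta,\qquad q=\alpha(1-a^*)^\theta,
$$

and $0<p\le q$ because $a^*<1/2$. Now add and subtract the two firms' equations. For $w=\pm1$, the pair $(z,e):=(z_1+wz_2,\ e_1+we_2)$ satisfies

$$
\dot z=-\mu_wz-(q-p)e,\qquad\dot e=w\kappa\dot z-\nu e, \tag{5}
$$

where $\mu_w:=p(1-wA\tau)>0$ and $\nu:=(1-\gamma)q>0$. This system has a nonzero solution proportional to $\exp(\lambda t)$ exactly when

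$$
(\lambda+\mu_w)(\lambda+\nu)+w\kappa(q-p)\lambda=0. \tag{6}
$$

The two roots have product $\mu_w\nu>0$, so they are complex conjugates or real numbers of the same sign. Both real parts thus have the sign of the sum of the roots, which is $-b_w$, with $b_w$ given by (4). We have $b_1>0$ term by term, while

$$
b_{-1}=(1+A\tau+\kappa)\,p-\big(\kappa-(1-\gamma)\big)\,q=C_1p-C_2q=-\alpha\Psi^*_\theta(\delta).
$$

The linearization test gives the first assertion.

For the second, put $\rho:=(1-a^*)/a^*>1$, so that $\Psi^*_\theta=(a^*)^\theta(C_2\rho^\theta-C_1)$, where $C_1>0$. This expression is negative if $C_2\le0$. If $C_2>0$, it has the sign of $\log(C_2\rho^\theta/C_1)=(\theta-\theta_c)\log\rho$. ■

PROOF OF COROLLARY 1. The difference $C_1-C_2=2-\gamma+A\tau$ is positive and independent of $\delta$. Write

$$
\Psi^*_\theta=(a^*)^\theta\big[\,C_2\,(\rho^\theta-1)-(2-\gamma+A\tau)\,\big].
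$$

The bracket is negative wherever $C_2\le0$. Since $C_2'=\tau>0$, the rest of $I$ is an upper subinterval, possibly empty. On it, both $C_2$ and $\rho^\theta-1$ are positive and have positive derivatives, because $(a^*)'=-\tau/(1-A\tau)<0$. The bracket therefore vanishes at most once, and at a zero it passes from negative to positive with positive derivative. Theorem 1 gives the stability claims, and (6) with $b_{-1}=0<b_1$ gives the eigenvalues. ■

PROOF OF COROLLARY 2. The map $x\mapsto\big(f((Wx)_i)\big)_i$ is a contraction in the maximum norm and fixes $(a^*,\dots,a^*)$, so the fixed point is unique as in Proposition 1. The proof of Lemma 1 applies with $z_j$ replaced by $(Wz)_i$. In an orthonormal eigenbasis of $W$, the linearization consists of one copy of (5) for each eigenvalue $w\in[w_0,1]\subseteq[-1,1]$. Again $\mu_w\nu>0$, so the real parts of the roots of (6) have the sign of $-b_w$.

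The function $b_w$ is affine in $w$ and positive on $[0,1]$. If $b_{w_0}>0$, it is therefore positive on all of $[w_0,1]$, which gives stability. If $b_{w_0}<0$, the linearization has an eigenvalue with positive real part. The last claim follows from

$$
b_{w_0}=p\big[1+|w_0|\tau(R-S+\delta)\big]+q\big[1-\gamma-|w_0|\kappa\big]. \qquad ■
$$
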